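# Group-sparse support recovery from the power spectrum: a threshold of order √n set by difference bases

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many nonzeros the group-sparse formulation of Lauer and Ohlsson can handle when a real signal of length $n$ is observed through its power spectrum. The analysis rests on a rigidity theorem. With high probability, a set that is no larger than a uniformly random $S\subseteq\mathbb Z_n$ and realizes all the differences of $S$ is either a shifted or reflected copy of $S$, or realizes almost every element of $\mathbb Z_n$ as a difference. For random supports and signals without cancellations in their autocorrelation, the nonconvex formulation therefore recovers the support, up to shift and reflection, for sparsities up to $(1-\varepsilon)\sqrt n$. The constant cannot be improved: for infinitely many $n$, the formulation fails on every signal with at least $\sqrt n+1$ nonzeros. Oversampling gains at most a constant factor. The convex surrogate without reweighting fails on random supports of any growing size $O(\sqrt n)$ when the amplitudes are comparable.

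## 1 Introduction

Recovering a sparse signal from the magnitude of its Fourier transform is a central instance of phase retrieval. Lauer and Ohlsson [11] approach it through two relaxations. The first replaces $\mathbf x\mathbf x^T$ by a symmetric matrix and minimizes its number of nonzero rows. The second replaces this number by a sum of row norms. For the power spectrum, they propose the method as an estimator of the support. Their coherence conditions are void in this case, since the lifted measurement matrix has repeated columns, and they leave guarantees for future work. Here, we ask what the best possible guarantee is.

**Related work.** The nonzeros of the autocorrelation reveal the difference set $S-S$ of the support $S$. When all differences are distinct, uniqueness is discussed in [13], but random supports lose this property once their size exceeds the order $n^{1/4}$. Jaganathan, Oymak and Hassibi [8] recover random supports of size $O(n^{1/2-\varepsilon})$ in polynomial time from the oversampled spectrum, and the periodic case is discussed in [3, 6]. These works look for a set $T$ with $T-T=S-S$, so that each zero of the autocorrelation forbids a difference in $T$. The group-sparse formulation loses this information and only enforces $T-T\supseteq S-S$.

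The smallest set whose sums or differences cover a given target is studied in [1, 5]. For random targets, lower bounds follow by counting, because there are more targets than small sets. This argument is unavailable for the target $S-S$, which has the cover $S$ by construction. Covers of the whole group, called difference bases, are constructed in [2, 15].

**Contribution.** We show that, for a random support, the only competitors of the true solution are sets that are almost difference bases (Theorem 1). For signals without cancellations, this places the limit of the first relaxation between the smallest sizes of an approximate and an exact difference basis (Theorem 2). The limit is $(1+o(1))\sqrt n$ when $n=p^2+p+1$ for a prime power $p$. For other lengths, we only locate the constant between $1$ and $2/\sqrt3\approx1.155$. To our knowledge, no guarantee for this relaxation was known for random supports with repeated differences. The results concern exact minimizers and do not provide an efficient algorithm.

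**Paper organization.** Section 2 treats both relaxations for the $n$-point transform, and Sect. 3 deals with oversampling. Lemmas are gathered in Appendix A and the longer proofs in Appendix B.

**Notations.** Vectors and matrices are written in bold and indexed by $\mathbb Z_n$. The *row support* of a matrix is the set of indices of its nonzero rows. An *isometry* is a map $g(z)=\pm z+\tau$, and $g(S)$ is a *copy* of $S$. Exactly two isometries send a point $s$ to a point $u$, namely $z\mapsto u\pm(z-s)$. The graph $\Gamma$ on $S$ joins $s\ne s'$ if $(s,s')$ is the only ordered pair of $S$ with difference $s-s'$. A *random support* is a uniformly random subset of $\mathbb Z_n$ of size $k=k(n)\ge1$, and "w.h.p." means with probability tending to one as $n\to\infty$.

## 2 The periodic case

Let $\mathbf x\in\mathbb R^n$ have support $S$. Its $n$-point power spectrum is equivalent to its periodic autocorrelation
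$$r_d=\sum_{j\in\mathbb Z_n}x_{j+d}\,x_j,\qquad d\in\mathbb Z_n .$$
We call $\mathbf x$ *cancellation-free* if $r_d\neq0$ for all $d\in S-S$. This assumption, also made in [8], holds for all nonnegative signals and for almost all signals with a given support.

### 2.1 First level of relaxation

For real signals and Fourier measurements, the first relaxation of [11] reads, after an inverse Fourier transform of the constraints,
$$
\begin{aligned}
\min_{\mathbf X=\mathbf X^T}\ & \text{number of nonzero rows of }\mathbf X\\
\text{s.t. }\ & \sum_j X_{j+d,j}=r_d,\quad d\in\mathbb Z_n,\\
& X_{jj}\ge0,\quad j\in\mathbb Z_n .
\end{aligned}\tag{1}
$$
This is a covering problem.

**Proposition 1.** *Let $\mathbf x\ne\mathbf 0$. A set $T$ contains the row support of a feasible point of (1) if and only if $T-T\supseteq\{d:r_d\ne0\}$.*

*Proof.* If $r_d\neq0$, some entry $X_{j+d,j}$ is nonzero, which proves necessity. Conversely, for each class $\{d,-d\}$ with $r_d\ne0$, choose $u,v\in T$ with $u-v=d$. Set $X_{uv}=X_{vu}=r_d$, or $r_d/2$ if $d=n/2$, and set all other entries to zero. The only nonzero diagonal entry is $r_0>0$. ∎

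### 2.2 Analysis

The main result describes the small covers of a random difference set (proof in Appendix B.1).

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and let $S$ be a random support of any size $k$. W.h.p., every $T\subseteq\mathbb Z_n$ such that*
$$|T|\le k\qquad\text{and}\qquad T-T\supseteq S-S$$
*is a copy of $S$ or satisfies $|T-T|\ge(1-\varepsilon)n$.*

A direct union bound over $T$ fails, as there are as many candidates as supports. Instead, we estimate the set of differences missed by $T$ from small random samples of $T$. These samples are few enough for a union bound, as are the fingerprints in the method of Kleitman and Winston [10]. This shows that $T$ essentially consists of boundedly many rigidly moved pieces of $S$. We then show that there is a single piece, and finally that this piece is all of $S$.

**Definition 1.** For $\varepsilon\in[0,1)$, let $\Delta_\varepsilon(n)$ be the smallest size of a set $T\subseteq\mathbb Z_n$ with $|T-T|\ge(1-\varepsilon)n$.

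**Theorem 2.** *Fix $\varepsilon\in(0,1)$.*

1. *Let $S$ be a random support of size $k<\Delta_\varepsilon(n)$. W.h.p., for every cancellation-free $\mathbf x$ with support $S$, the row support of every solution to (1) is a copy of $S$. If $k\geq3$, every solution also determines $\mathbf x$ up to sign, shift and reflection.*
2. *If $\mathbf x$ has more than $\Delta_0(n)$ nonzeros, no solution to (1) has a copy of the support of $\mathbf x$ as its row support.*

*Proof.* Let $T$ be the row support of a solution $\mathbf X$. In the first case, $|T|\le k$ because $\mathbf x\mathbf x^T$ is feasible, and $T-T\supseteq S-S$ by Proposition 1. Since $k<\Delta_\varepsilon(n)$, Theorem 1 gives $T=g(S)$ for an isometry $g$.

The signal $\tilde{\mathbf x}=\mathbf x\circ g^{-1}$ has the same autocorrelation as $\mathbf x$. Thus $X_{uv}=\tilde x_u\tilde x_v$ on every edge of $g(\Gamma)$, and this graph can be computed from $T$. By (2) below and Lemma 6, it is connected and has an odd cycle. As in [7], the products along that cycle give one entry of $\tilde{\mathbf x}$ up to sign, and connectivity gives the others.

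In the second case, Proposition 1 applied to a smallest difference basis gives $|T|\le\Delta_0(n)$, so $T$ is too small to be a copy. ∎

Counting pairs gives the lower bound in
$$\sqrt{(1-\varepsilon)n}\le\Delta_\varepsilon(n)\le\Delta_0(n)<\tfrac{2}{\sqrt3}\sqrt n ,\tag{2}$$
and the upper bound is proved in [2] for $n\ge2\cdot10^{15}$. Singer [15] showed that $\Delta_0(p^2+p+1)=p+1$ for every prime power $p$. These facts yield the following.

**Corollary 1.** *For fixed $\varepsilon\in(0,1)$, the recovery statement of Theorem 2 holds when $k\le(1-\varepsilon)\sqrt n$. Support recovery by (1) fails for every signal with $k$ nonzeros if $n=p^2+p+1$ for a prime power $p$ and $k\ge\sqrt n+1$, or if $n$ is large and $k\ge\frac2{\sqrt3}\sqrt n$.*

### 2.3 Convex relaxation

To remove shifts and reflections, [11] adds the constraints
$$X_{00}\ge X_{jj}\ \text{ for all } j,\qquad \sum_{0<j<n/2}X_{jj}\ \ge\sum_{n/2<j<n}X_{jj}.\tag{3}$$
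Theorem 2 is unchanged if these are added to (1). Indeed, any cover can be shifted to contain $0$, and the construction of Proposition 1 can then put $r_0$ at $X_{00}$.

The convex program of [11] is
$$\min_{\mathbf X=\mathbf X^T}\ \sum_{j\ne0}\Big(\sum_i w_{ij}^2X_{ij}^2\Big)^{1/2}\quad\text{s.t. (3) and the constraints of (1).}\tag{4}$$
The weights are the column norms of the lifted measurement matrix and lie in $[\sqrt n,2\sqrt n]$. Averages of shifted solutions are a known obstacle for convex programs [8, 11]. The constraints (3) do not exclude the uniform average, and this has the following consequence (proof in Appendix B.2).

**Proposition 2.** *Let $S$ be a random support with $k\to\infty$ and $k=O(\sqrt n)$. W.h.p., for every $\mathbf x$ with support $S$ and $\max_{s\in S}|x_s|\le k^{1/5}\min_{s\in S}|x_s|$, no solution to (4) has a copy of $S$ as its row support.*

This statement does not cover the iterative reweighting used in the experiments of [11].

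## 3 The oversampled case

With a transform of length at least $2n-1$, the data give the aperiodic autocorrelation. Indices now range over $\{0,\dots,n-1\}$. Problem (1), copies and cancellations are defined with differences in $\mathbb Z$, and Proposition 1 remains valid, with no exception at $d=n/2$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. If $S$ is a random support of size $k\le(1-\varepsilon)\sqrt n$, then w.h.p., for every cancellation-free signal with support $S$, the row support of every solution to the aperiodic version of (1) is a copy of $S$. For large $n$, this fails for every signal with at least $(\sqrt3+\varepsilon)\sqrt n$ nonzeros.*

*Proof.* Let $T$ be the row support of a solution. By Theorem 1 and (2), it is a copy of $S$ modulo $n$. After reflecting $T$ if necessary, write $T=\{s+\tau+ne_s:s\in S\}$ with integers $e_s$.

If $ss'$ is an edge of $\Gamma$, reduction modulo $n$ shows that $s-s'$ can only be realized in $T$ by the images of $s$ and $s'$, in this order. Hence $e_s=e_{s'}$. Since $\Gamma$ is connected by Lemma 6, $T$ is a shift of $S$.

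For the converse, Wichmann [16] constructs subsets of $\{0,\dots,n-1\}$ of size at most $(\sqrt3+o(1))\sqrt n$ that realize every difference up to $n-1$. By Proposition 1, they bound the optimal value. ∎

Thus, oversampling alone cannot change the order of the limit. This is consistent with the small benefit that [11] reports in its experiments.

## 4 Conclusions

For random supports and cancellation-free signals, the first relaxation of [11] recovers the support from the power spectrum as long as no set of the same size realizes almost all differences. The resulting bound $(1-\varepsilon)\sqrt n$ has the best constant that holds for all large lengths. For comparable amplitudes, the convex program without reweighting loses this range.

Finding the exact constant at every length is tied to questions on difference bases. For example, it is open whether $\Delta_0(n)/\sqrt n\to1$ [2]. A positive answer would make the threshold $\sqrt n$ sharp for all lengths.

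## A Lemmas

Throughout this appendix, $C\ge1$ is fixed, $k\le C\sqrt n$, $n$ is large and $L=\log^2n$. We write $S=\{z_1,\dots,z_k\}$ with independent uniform points $z_a$. These are distinct with probability at least $e^{-2C^2}$, and conditionally on this event $S$ is a random support. It therefore suffices to show that each property fails with probability $o(1)$ on the event that the points are distinct.

We use two standard tools for independent variables with finite ranges.

* *Bounded differences* [4]. If changing the $i$th variable changes $Y$ by at most $\delta_i$, then $\operatorname{Var}Y\le\sum\delta_i^2$ and $\mathbb P(Y\ge\mathbb EY+t)\le\exp(-2t^2/\sum\delta_i^2)$.
* *The BKR inequality* [14]. A *certificate* for an event is a set of variables whose observed values force the event. The probability that several events occur with pairwise disjoint certificates is at most the product of their probabilities.

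**Lemma 1.** *If $k\le n^{1/7}$, then w.h.p. no relation $\sum_a\lambda_az_a=0$ with integer coefficients and $0<\sum_a|\lambda_a|\le6$ holds. In particular, $\Gamma$ is complete.*

*Proof.* There are $O(k^6)$ such relations, each of probability at most $6/n$. ∎

In Lemmas 2–5 and 7, we assume $k\ge n^{1/7}$. For an isometry $g$, let
$$m(g)=|\{s\in S:g(s)\in S\}|.$$

**Lemma 2.** *W.h.p., $m(g)\le L$ for every isometry $g$ other than the identity.*

*Proof.* Such a $g$ has at most two fixed points, and each pair $(s,g(s))$ meets at most two other pairs of this form. So $m(g)>L$ yields $j=\lfloor(L-2)/3\rfloor$ disjoint index pairs $(a,b)$ with $z_b=g(z_a)$. This has probability at most $(k^2/n)^j/j!\le n^{-2}$, and there are $2n$ isometries. ∎

The next lemma is a form of the deletion method [9].

**Lemma 3.** *Fix $\delta>0$ and consider events whose probabilities sum to at most $\mu$, where $\mu=\Theta(k)$. The probability that at least $(1+2\delta)\mu$ of them occur, with certificates of size at most $5$ such that no variable lies in more than $10L^2$ certificates, is at most $n^{-2}$.*

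*Proof.* Let $j=\lfloor L\rfloor$. In this situation, greedy selection gives at least
$$\big((1+2\delta)\mu-50L^3\big)^j\ge\big((1+\delta)\mu\big)^j$$
ordered $j$-tuples of events with disjoint certificates. By the BKR inequality, the expected number of such tuples is at most $\mu^j$. Markov's inequality gives the bound $(1+\delta)^{-j}\le n^{-2}$. ∎

**Lemma 4.** *There are constants $\kappa\in(0,1/2)$ and $K$, depending only on $C$, such that w.h.p. all degrees of $\Gamma$ are at least $\kappa k$ and*
$$\sum_{s\in S}\ \sum_{g:\,g(s)=u}m(g)^2\le Kk\qquad\text{for all }u\notin S.\tag{5}$$

*Proof.* Fix $a$ and condition on $z_a$. For each $b\neq a$, consider the event that $z_c-z_{c'}=z_b-z_a$ for some $(c,c')\ne(b,a)$. Expose $z_b$ first and then the other points. The event is prevented if each point avoids a set of at most $2k$ values determined by the earlier ones. Its probability is thus at most $1-(1-2k/n)^k\le1-q$, where $q=e^{-3C^2}$.

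For each event that occurs, choose one certificate $\{b,c,c'\}\setminus\{a\}$. Assume the conclusion of Lemma 2 and fix an index $e\ne a$.

* If $e$ plays the role of $c$, the reflection $z\mapsto z_e+z_a-z$ sends $z_b$ into $S$.
* If $e$ plays the role of $c'$, the nonzero shift by $z_e-z_a$ sends $z_b$ into $S$.

So $e$ lies in at most $2L+1$ certificates. Apply Lemma 3 with $\mu=(1-q)k$ and $\delta=q/4$, and take a union bound over $a$. W.h.p., at most $(1-q/2)k$ events occur for each $a$. This proves the degree bound with $\kappa=q/3$.

For (5), fix $u\in\mathbb Z_n$. The sum counts the tuples $(\pm,a,b,b',c,c')$ such that
$$z_{b'}=u\pm(z_b-z_a),\qquad z_{c'}=u\pm(z_c-z_a).$$
Discard the tuples with sign $+$ in which $b=b'$ or $c=c'$, since they force $u\in S$. The first equation has probability $O(1/n)$. If $c$ or $c'$ lies outside $\{a,b,b'\}$, the second has conditional probability at most $2/n$. There are $O(k^3)$ other tuples. The probabilities therefore sum to $O(k^5/n^2+k^3/n)=O(k)$.

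Now assume that $u\notin S$ and that the conclusion of Lemma 2 holds, and fix the sign. Given $a$, there are at most $L$ choices for each of $(b,b')$ and $(c,c')$. Given $b$, the map $z_a\mapsto u\pm(z_b-z_a)$ is an isometry other than the identity, which leaves at most $L$ choices for $(a,b')$. Given $b'$, the same holds for the map $z_a\mapsto z_a\pm(z_{b'}-u)$ and the pair $(a,b)$. The roles of $c$ and $c'$ are symmetric to these. Hence each index lies in at most $10L^2$ of the counted tuples. Lemma 3 and a union bound over $u$ prove (5). ∎

Given a set $\mathcal G$ of isometries, call a pair $(s,s')$ *$\mathcal G$-free* if it is an edge of $\Gamma$ and $s-s'\notin g(S)-h(S)$ for all distinct $g,h\in\mathcal G$.

**Lemma 5.** *For fixed $\rho\ge1$ and $\alpha>0$, there is $\beta>0$ such that the following holds w.h.p. For every nonempty set $\mathcal G$ of at most $\rho$ isometries and all disjoint $A,B\subseteq S$ of size at least $\alpha k$, at least $\beta k^2$ pairs of $A\times B$ are $\mathcal G$-free.*

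*Proof.* Fix $\mathcal G$. Call a pair of distinct indices $(a,b)$ *blocked* if the points satisfy an equation
$$z_a-z_b=g(z_c)-h(z_{c'}),\qquad g,h\in\mathcal G,\tag{6}$$
that is not an identity in the variables. An identity occurs only when $g=h$, with $(c,c')=(a,b)$ for a shift and $(c,c')=(b,a)$ for a reflection. Thus unblocked pairs are $\mathcal G$-free. Each equation (6) that is not an identity has probability at most $3/n$.

Let $\theta=1-e^{-3\rho^2C^2}$ and choose a constant $j$ with $\theta^{j^2}<\alpha^{2j}/8$. Let $Z$ count the tuples of distinct indices $(a_1,\dots,a_j,b_1,\dots,b_j)$ for which all pairs $(a_i,b_l)$ are blocked. Fix a tuple, with index set $I$. Two events are negligible.

* One of its pairs is blocked by an equation with $c\in I$, $c'\in I$ or $c=c'$. This has probability $O(k/n)$.
* Two of its pairs are blocked by index pairs $\{c,c'\}$ that lie outside $I$ and intersect. This has probability $O(k^3/n^2)$, since the two left-hand sides of (6) are uniform, independent of each other, and independent of the points outside $I$.

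Otherwise, if the tuple is counted, its $j^2$ pairs are blocked by disjoint pairs of distinct indices outside $I$. Condition on the points of $I$ and expose the others one by one. A given pair is not blocked in this way if each new point avoids at most $2\rho^2k$ values. It is therefore blocked in this way with probability at most $\theta$. The BKR inequality gives
$$\mathbb EZ\le(\theta^{j^2}+o(1))k^{2j}.$$

Next, change one point $z_e$, and consider a pair that does not contain $e$ and changes status. Its difference is one of the $O(k)$ old or new right-hand sides of (6) that involve $e$. The pair is unblocked in one of the two configurations, so no other pair avoiding $e$ has this difference. Hence $O(k)$ pairs change status, and $Z$ changes by $O(k^{2j-1})$.

By bounded differences, $Z\le(\alpha k)^{2j}/4$ with probability $1-e^{-\Omega(k)}$. There are polynomially many sets $\mathcal G$, so w.h.p. this holds for all of them.

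Finally, set $\beta=\alpha^2/(2j^2)$. If $A\times B$ had fewer than $\beta k^2$ unblocked pairs, a uniform tuple of $A^j\times B^j$ would be counted by $Z$ with probability at least $1/2-o(1)$. This contradicts the bound on $Z$. ∎

**Lemma 6.** *If $2\le k\le C\sqrt n$, then w.h.p. $\Gamma$ is connected and has minimum degree at least $\kappa k$. If $k\ge3$, it is also w.h.p. not bipartite.*

*Proof.* For $k\le n^{1/7}$, use Lemma 1. Otherwise, Lemma 4 gives the degree bound, so every component has at least $\kappa k$ vertices. Lemma 5 with $\alpha=\min\{\kappa,1/5\}$ gives an edge between any two disjoint sets of size at least $\alpha k$. This excludes both a second component and an independent set of size $k/2$. ∎

Split $S$ into the halves $S^1=\{z_a:a\le k/2\}$ and $S^2=\{z_a:a>k/2\}$. For $f:\mathbb Z_n\to\mathbb R$, let $\bar f$ be its mean. For $s\in S$, let $f[s]$ be the mean of $f(s-s')$ over the points $s'$ of the half that does not contain $s$.

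**Lemma 7.** *Fix $\eta,M>0$. Let $\mathcal F$ be a family of at most $n^{\eta k/20}$ functions with $|f|\le M$, chosen independently of $S$. W.h.p., every $f\in\mathcal F$ satisfies $|f[s]-\bar f|\le\eta$ for all but $\eta k$ points $s\in S$.*

*Proof.* Let $\nu$ be the empirical measure of $S^2$. By Hoeffding's inequality and a union bound, w.h.p. $|\hat\nu(\xi)|^2\le L/k$ for all frequencies $\xi\ne0$. Condition on such an $S^2$. Parseval's identity gives
$$\frac1n\sum_z|(f*\nu)(z)-\bar f|^2\le \frac{M^2L}{k}.$$
The points of $S^1$ thus violate the claimed inequality independently, each with probability at most $M^2L/(\eta^2k)$. The probability that at least $\eta k/2$ of them do so is at most
$$2^k\Big(\frac{M^2L}{\eta^2k}\Big)^{\eta k/2}\le n^{-\eta k/15},$$
since $k\ge n^{1/7}$. Take a union bound over $\mathcal F$, and then exchange the two halves. ∎

The last lemma is a qualitative form of the local inverses used in lossy population recovery [12].

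**Lemma 8.** *For $\theta\in(0,1)$ and $\eta>0$, there is a bounded function $\psi$ on the nonnegative integers such that*
$$\big|\mathbb E\,\psi(\mathrm{Bin}(i,\theta))-\mathbf 1_{i=0}\big|\le\eta\qquad\text{for all }i\ge0 .$$

*Proof.* Consider the sequences $(w^i)_{i\ge0}$ for $w\in(1-\theta,1)$. A summable sequence that annihilates all of them has a power series vanishing on an interval, and is therefore zero. By the Hahn–Banach theorem, their span is dense, in the supremum norm, among the sequences tending to zero. So a finite linear combination of them is within $\eta$ of $(\mathbf 1_{i=0})_{i\geq 0}$. It remains to note that $w^i=\mathbb E\,t^{\mathrm{Bin}(i,\theta)}$ for $t=1-(1-w)/\theta\in(0,1)$. ∎

## B Proofs

### B.1 Proof of Theorem 1

Choose $C\ge1$ with $e^{-C^2/5}\le\varepsilon/2$. By passing to subsequences, we may treat three ranges of $k$ separately.

**The range $k>C\sqrt n$.** It suffices to show that $|S-S|\ge(1-\varepsilon)n$ w.h.p. By monotonicity, we may take $k=\lfloor C\sqrt n\rfloor$. Given $S^2$, with distinct points, each residue is missed by $S^1-S^2$ with probability
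$$(1-|S^2|/n)^{\lfloor k/2\rfloor}\le\varepsilon/2.$$
By bounded differences, $|S^1-S^2|$ has conditional variance at most $k^3=o(n^2)$. Chebyshev's inequality gives the claim.

**The range $k\le n^{1/7}$.** The case $k=1$ is trivial. Otherwise, Lemma 1 gives $|S-S|=k(k-1)+1$, which forces $|T|=k$ and $T-T=S-S$.

Shift $T$ so that $0\in T$. Each nonzero point of $T$ is then $z_a-z_b$ for a unique pair $(a,b)$. The difference of two such points lies in $S-S$, so by Lemma 1 their index pairs agree in the first or in the second coordinate. Pairs that pairwise agree in some coordinate all agree in the same coordinate. Hence $T\subseteq z_a-S$ or $T\subseteq S-z_b$ for some index, and $T$ is a copy of $S$.

**The range $n^{1/7}\le k\le C\sqrt n$.** We first fix the constants. Take $\kappa$ and $K$ from Lemma 4, and $\beta$ from Lemma 5 with $\rho=5/\varepsilon$ and $\alpha=\varepsilon/8$. Choose $\eta>0$ such that
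$$\eta\le\varepsilon/100,\qquad24\eta<\beta,\qquad11\eta+\sqrt{22K\eta}<\kappa.\tag{7}$$
Let $\sigma=\eta/100$. Take $\psi$ from Lemma 8 with $\theta=\sigma^2$, and let $M=\sup|\psi|$. Choose $\gamma\in(0,\eta]$ with $200M^2\gamma^2\le\eta^3$.

For $U,V\subseteq\mathbb Z_n$, define
$$f_{U,V}(d)=\psi\big(|\{(u,v)\in U\times V:u-v=d\}|\big).$$
Let $\mathcal F$ consist of these functions with $|U|,|V|\le2\sigma k$. This family does not depend on $S$ and has at most $(n+1)^{4\sigma k}\le n^{\eta k/20}$ members.

From now on, $S$ is fixed and satisfies the conclusions of Lemmas 2, 4, 5 and 7. Let $T$ be any set with
$$|T|\le k,\qquad T-T\supseteq S-S,\qquad |T-T|<(1-\varepsilon)n.$$
We show that $T$ is a copy of $S$. All estimates below are uniform in $T$.

*Step 1: bounds on the pieces.* The *piece* of an isometry $g$ is
$$P_g=\{s\in S:g(s)\in T\}.$$
The images $g(P_g)=T\cap g(S)$ pairwise share at most $L$ points by Lemma 2. Any $t$ pieces therefore have total size at most $k+t^2L$. It follows that fewer than $\lceil2L^2\rceil$ pieces have size above $k/L^2$, and that
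$$\sum_{|P_g|>k/L^2}|P_g|\le k+o(k).\tag{8}$$

We also have $\sum_g|P_g|^2\le4Lk^2$. Indeed, this sum counts the triples $(g,s,s')$ with $g(s),g(s')\in T$. At most $2k^2$ of them have $s=s'$. By Lemma 2, each ordered pair of distinct points of $T$ is the image of at most $2L$ of the others.

Call a piece *large* if $|P_g|\ge\gamma k$. Splitting the remaining pieces at size $k/L^2$ gives
$$\sum_{P_g\text{ not large}}|P_g|^3\le\gamma^2k^2(k+o(k))+4k^3/L\le2\gamma^2k^3.\tag{9}$$

For $s\in S$ and $u\in T$, define
$$H_s=\{g(s):P_g\text{ is large and contains }s\},\qquad\omega_s(u)=\sum_{g:\,g(s)=u}|P_g| .$$
By (8), $\sum_s|H_s|\le k+o(k)$. If $s'\in S$ and $s-s'=\pm(u-v)$ with $v\in T$, then $g(s')=v$ for one of the two isometries with $g(s)=u$. Consequently,
$$\big|\{s'\in S:\ s-s'\text{ has a representation in }T\text{ that uses }u\}\big|\le\omega_s(u).\tag{10}$$

*Step 2: $T$ is mostly made of boundedly many pieces.* Draw independent subsets $U,V\subseteq T$, each keeping every point independently with probability $\sigma$. In this step, probabilities refer to this sampling. Put
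$$f=f_{U,V},\qquad f_s=f_{U\setminus H_s,\,V\setminus H_s}.$$
If $d$ has $i$ representations in $T\times T$, its number of representations in $U\times V$ has law $\mathrm{Bin}(i,\sigma^2)$. Lemma 8 thus gives $\mathbb E\bar f\ge\varepsilon-\eta$.

Each of the at most $2k$ sampling decisions changes $\bar f$ by at most $2Mk/n$, so $\operatorname{Var}\bar f=o(1)$. With probability $1-o(1)$, we therefore have $\bar f\ge\varepsilon-2\eta$ and $f\in\mathcal F$.

The variable $f_s[s]$ depends only on the decisions about points $u\in T\setminus H_s$. By (10), each such decision changes it by at most $5M\omega_s(u)/k$. For such a point $u$, both isometries sending $s$ to $u$ have pieces that contain $s$ and are not large. Bounded differences and (9) give
$$
\sum_{s\in S}\operatorname{Var}f_s[s]
\le\frac{50M^2}{k^2}\sum_{s\in S}\sum_{u\in T\setminus H_s}\omega_s(u)^2
\le\frac{100M^2}{k^2}\sum_{P_g\text{ not large}}|P_g|^3
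\le\eta^3k .
$$
So the expected number of points $s$ with $|f_s[s]-\mathbb Ef_s[s]|>\eta$ is at most $\eta k$. The expected number of points with $H_s\cap(U\cup V)\neq\emptyset$ is at most $2\sigma(k+o(k))\le\eta k$. By Markov's inequality, with probability at least $1/2$ there are at most $4\eta k$ points of either kind.

Fix an outcome with all these properties, and also discard the at most $\eta k$ exceptional points of Lemma 7. Each of the remaining points, of which there are at least $k-5\eta k$, satisfies
$$\mathbb Ef_s[s]\ \ge\ f_s[s]-\eta\ =\ f[s]-\eta\ \ge\ \bar f-2\eta\ \ge\ \varepsilon-4\eta.$$

On the other hand, Lemma 8 gives
$$\mathbb Ef_s(d)\le\eta+\mathbf 1\big[d\notin(T\setminus H_s)-(T\setminus H_s)\big].$$
Every difference $s-s'$ lies in $T-T$. The indicator can therefore be nonzero at $s-s'$ only if this difference has a representation that uses a point of $H_s$. With (10), the remaining points satisfy
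$$\sum_{u\in H_s}\omega_s(u)\ge(\varepsilon-5\eta)\lfloor k/2\rfloor\ge\varepsilon k/3.\tag{11}$$

In particular, each of them lies in a large piece. By (8), at least $k-11\eta k$ of them lie in exactly one large piece $P_g$. For such a point, the sum in (11) is at most $|P_g|+\gamma k$, so $|P_g|\ge\varepsilon k/4$.

Let $\mathcal G=\{g:|P_g|\ge\varepsilon k/4\}$. We have shown that all but $11\eta k$ points of $S$ lie in exactly one piece of $\mathcal G$, and (8) gives $1\le|\mathcal G|\le5/\varepsilon$. The images of these pieces overlap in $O(L)$ points, so the remainder
$$R=T\setminus\bigcup_{g\in\mathcal G}g(S)$$
has at most $12\eta k$ points.

*Step 3: there is a single piece.* Suppose that $\mathcal G$ contains distinct isometries $g$ and $h$. Let $A$ and $B$ be the sets of points whose only piece in $\mathcal G$ is $P_g$ and $P_h$, respectively. They are disjoint and have size at least $\varepsilon k/4-11\eta k\ge\varepsilon k/8$.

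Lemma 5 provides at least $\beta k^2$ pairs $(s,s')\in A\times B$ that are $\mathcal G$-free. Their differences are distinct, since they are edges of $\Gamma$. Write such a difference as $s-s'=u-v$ with $u,v\in T$.

If neither $u$ nor $v$ lies in $R$, then $u\in g_1(S)$ and $v\in g_2(S)$ for some $g_1,g_2\in\mathcal G$. Freeness forces $g_1=g_2$. Since $ss'$ is an edge of $\Gamma$, we get $\{g_1^{-1}(u),g_1^{-1}(v)\}=\{s,s'\}$. Then $s$ and $s'$ both lie in $P_{g_1}$, contrary to the choice of $A$ and $B$.

Each of these differences thus uses a point of $R$, which gives $\beta k^2\le2|R|k\le24\eta k^2$. This contradicts (7), so $\mathcal G$ has a single element $g$.

*Step 4: the piece is all of $S$.* Replace $T$ by $g^{-1}(T)$, and now put $A=S\setminus T$ and $B=T\setminus S$. Then $|B|\le|A|\le11\eta k$.

By Lemma 4, at least $\kappa k|A|$ ordered pairs $(s,s')$ with $s\in A$ are edges of $\Gamma$. Their differences are distinct, and none of them is realized within $S\cap T$. At most $|A|^2$ of them lie in $B-B$.

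Each of the others has the form $s-s'=\pm(u-v)$ with $u\in B$ and $v\in S$. In that case, an isometry $h$ with $h(s)=u$ sends $s'$ into $S$. By the Cauchy–Schwarz inequality and (5), the number of such pairs is at most
$$\sum_{u\in B}\ \sum_{s\in A}\ \sum_{h:\,h(s)=u}m(h)\le|A|\sqrt{2|A|\,Kk}.$$
Altogether,
$$\kappa k|A|\le|A|^2+|A|\sqrt{2K|A|k}.$$
If $A$ were nonempty, dividing by $k|A|$ would give $\kappa\le11\eta+\sqrt{22K\eta}$, against (7). Hence $A=B=\emptyset$ and $T=S$. ∎

### B.2 Proof of Proposition 2

Scale $\mathbf x$ so that $\min_{s\in S}|x_s|=1$. Suppose that a feasible $\mathbf X$ has row support $g(S)$. Each of its entries on an edge of $g(\Gamma)$ is a product of two nonzero entries of $\mathbf x$, and so has magnitude at least one. By Lemma 6, its cost in (4) is w.h.p. at least
$$\sqrt n\,(k-1)\sqrt{\kappa k}.$$

Now consider the circulant matrix $X_{ij}=r_{i-j}/n$. It satisfies the constraints of (1). Its diagonal is constant, so it also satisfies (3). Its cost is at most $2\sqrt n\,\|\mathbf r\|_2$.

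The expected number of index quadruples with $z_a-z_b=z_c-z_{c'}$ is at most $2k^2+2k^4/n=O(k^2)$. By Markov's inequality, their number is w.h.p. at most $k^{2.1}$. On this event,
$$\|\mathbf r\|_2\le k^{1.05}\max_s|x_s|^2\le k^{1.45}.$$
Since $k\to\infty$, the circulant matrix has a strictly smaller cost than any feasible matrix whose row support is a copy of $S$. ∎
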